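# Sharp Limits of Bi-Lipschitz Tail Adaptive Flows on High-Dimensional StudentT Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Tail adaptive flows push a product of fat-tailed distributions through a bi-Lipschitz map, so that the base supplies the tails. We determine how far this approach can go on a basic scale mixture: the $d$-dimensional StudentT with fixed degrees of freedom $\kappa$, as $d\to\infty$. Error is measured by the Rényi divergence of fixed order $s>1$, which records the moments of importance weights. For every product base, a map with polynomial condition number leaves error at least $(1-o(1))\,d\log d$. A StudentT product base with no flow at all attains this value. When the condition number is $d^{\tau d/\gamma}$, with $\gamma=\kappa s/(s-1)$, the optimal error over StudentT product bases, isotropic or anisotropic, diverges for $\tau<1$ and is bounded for $\tau>1$. Over all product bases, the threshold is exactly $\tau=1/4$. We also find the exponent of the error below each threshold.

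## 1 Introduction

A flow based model approximates a target by the pushforward $q=f_*\mu$ of a simple base $\mu$ under an invertible map $f$. Lipschitz maps cannot create fat tails, so Jaini et al. [5] place the tails in the base. Their tail adaptive flow (TAF) uses a product of identical StudentT distributions. Liang, Hodgkinson and Mahoney [8] give each factor its own degrees of freedom, obtaining anisotropic tail adaptive flows (ATAF), and name scale mixtures among the intended targets.

The theory behind these models compares tail indices in fixed dimension. It does not say how strongly $f$ must distort space to put the tail mass in the right place. There is reason to expect a large cost. An extreme draw from a scale mixture has nearly all of its coordinates large, while an extreme draw from a fat-tailed product typically has one.

In this work, we compute that cost for a multivariate StudentT target with fixed degrees of freedom $\kappa$. We allow every bi-Lipschitz map with condition number $\operatorname{Lip}(f)\operatorname{Lip}(f^{-1})\le K$, and minimize the Rényi divergence of fixed order $s\in(1,\infty]$. Table 1 gives the answer.

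| Budget $K$ | TAF and ATAF | Best product base |
|---|---|---|
| $\log(2K)=d^{\alpha+o(1)}$, $0\le\alpha<1$ | $(1-\alpha+o(1))\,d\log d$ | $(1-\alpha+o(1))\,d\log d$ |
| $K=d^{\tau d/\gamma}$, below threshold | $d^{1-\tau+o(1)}$ for $0<\tau<1$ | $d^{1-4\tau+o(1)}$ for $0<\tau<\frac14$ |
| $K=d^{\tau d/\gamma}$, above threshold | $O(1)$ for $\tau>1$ | $O(1)$ for $\tau>\frac14$ |

Table 1: Optimal Rényi divergence as $d\to\infty$, with $\gamma=\kappa s/(s-1)$. The lower bounds are Theorems 2 and 4, and the upper bounds are Theorem 11.

On this target, then, polynomially conditioned flows gain nothing at leading order, and anisotropy changes none of the exponents. Leaving the StudentT family does help, but only by a fourth root in the required condition number.

## 2 Background: flows with product bases

Write $|x|$ for the Euclidean norm, $\|x\|$ for the maximum norm, and $\langle x\rangle=(1+|x|^2)^{1/2}$. We identify distributions with their densities when these exist.

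Fix $\kappa>0$ and $s\in(1,\infty]$. Put $\gamma=\kappa s/(s-1)$, with $\gamma=\kappa$ when $s=\infty$. The Rényi divergence is
$$D_s(p\|q)=\frac1{s-1}\log\mathbb E_q\Big[\Big(\frac{dp}{dq}\Big)^s\Big],\qquad D_\infty(p\|q)=\log\operatorname{ess\,sup}\frac{dp}{dq},$$
and is infinite unless $p\ll q$. Thus $e^{D_2}$ is the second moment of the importance weight, and $e^{D_\infty}$ is the expected cost of rejection sampling.

**Assumption 1.** $f$ is a bijection of $\mathbb R^d$ with $\operatorname{cond}(f):=\operatorname{Lip}(f)\operatorname{Lip}(f^{-1})\le K$.

This is a scale-free form of Assumption 3.1 in the published version of [8]. Translations and dilations do not affect it.

**Definition 2.1.** A *product base* is any product of $d$ probability measures on $\mathbb R$. It is an *ATAF base* if each factor is a StudentT, with its own degrees of freedom $\nu_i$, location and scale. It is a *TAF base* if these StudentT factors are identical.

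### 2.1 StudentT scale mixtures

The target $\pi_\kappa$ is the law of $Y=Z/\sqrt V$, for independent $Z\sim N(0,I_d)$ and $V\sim\chi^2_\kappa$. By Stirling's formula,
$$\pi_\kappa(y)=\frac{\Gamma((d+\kappa)/2)}{\Gamma(\kappa/2)\,\pi^{d/2}}\langle y\rangle^{-d-\kappa}=d^{d/2}e^{O(d)}\langle y\rangle^{-d-\kappa}.\tag{1}$$

**Definition 2.2.** The errors $\Delta_{\rm prod}(K)\le\Delta_{\rm ATAF}(K)\le\Delta_{\rm TAF}(K)$ are the infima of $D_s(\pi_\kappa\|f_*\mu)$ over maps satisfying Assumption 1 and bases of the indicated kind.

Up to scale, the univariate StudentT density is $u_\nu(x)=c_\nu\langle x\rangle^{-1-\nu}$. For $\nu\le1$, the ratio of $\langle x\rangle^{-1-\nu}$ to $(1+|x|)^{-1-\nu}$ lies in $[1,2]$. Normalizing gives
$$\tfrac\nu4(1+|x|)^{-1-\nu}\le u_\nu(x)\le\nu(1+|x|)^{-1-\nu}.\tag{2}$$
In particular, the mass of $\{|x|>z\}$ is within a factor 2 of $(1+z)^{-\nu}$.

## 3 Tail coverage of bi-Lipschitz flows

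Let $\mu=\bigotimes_i\mu_i$ be a product base, let $f$ satisfy Assumption 1, and suppose $D_s(\pi_\kappa\|f_*\mu)<\infty$. After translating and dilating the base, we may assume $f(0)=0$, $\operatorname{Lip}(f)=1$ and $\operatorname{Lip}(f^{-1})\le K$. Set
$$M=4K\sqrt d,\qquad H=4M,\qquad Q_r=[-Mr,Mr]^d,\qquad B=D_s(\pi_\kappa\|f_*\mu)+C_0,$$
where $C_0>0$ is a sufficiently large constant depending only on $\kappa$ and $s$.

### 3.1 Sets of nearly full volume

Any set that nearly fills a large cube must carry substantial base mass.

**Lemma 1** (Volume forces mass)**.** *Let $r\ge1$. If a Borel set $E$ misses at most a fraction $H^{-d}$ of the volume of $Q_r$, then $\mu(E)\ge e^{-B}r^{-\gamma}$.*

*Proof.* Consider the event $\Omega=\{r\le V^{-1/2}\le2r,\ |Z|\le2\sqrt d\}$. Markov's inequality gives $\mathbb P(|Z|\le2\sqrt d)\ge3/4$, so $\mathbb P(\Omega)\ge cr^{-\kappa}$ with $c=c(\kappa)>0$.

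Given $\Omega$, the density of $Y$ is at most $\frac43(2\pi r^2)^{-d/2}\le r^{-d}$, and $f^{-1}(Y)\in Q_r$. Since $f$ is 1-Lipschitz, $f(Q_r\setminus E)$ has volume at most $(2Mr/H)^d=(r/2)^d$. Hence
$$\mathbb P(Y\notin f(E)\mid\Omega)\le2^{-d},\tag{3}$$
and $\pi_\kappa(f(E))\ge cr^{-\kappa}/2$. Hölder's inequality gives $\pi_\kappa(f(E))\le(e^{D_s}\mu(E))^{\kappa/\gamma}$, and the claim follows. □

Put $p_i=\mu_i(|x|>M)$. Taking $E=Q_1$ gives $\prod_i(1-p_i)\ge e^{-B}$, so
$$\textstyle\sum_ip_i\le B.\tag{4}$$
We also use the following union bound. If independent events have probabilities summing to at most $\lambda$, then at least $j$ of them occur with probability at most $\lambda^j/j!$.

### 3.2 Failure of arbitrary product bases

**Theorem 2** (Product bases)**.** *For all $\varepsilon\in(0,1)$ and integers $n\ge1$,*
$$B\ge(1-\varepsilon)d\log n-d-\frac{\gamma n}{\varepsilon}\log(2H),\tag{5}$$
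$$2\gamma\log(2H)+B\ge\frac d2\log\frac d{2eB}.\tag{6}$$
*Consequently:*

*(a) If $\log(2K)=d^{\alpha+o(1)}$ with $0\le\alpha<1$, then $\Delta_{\rm prod}(K)\ge(1-\alpha-o(1))\,d\log d$.*

*(b) If $K=d^{\tau d/\gamma}$ with $0<\tau<1/4$, then $\Delta_{\rm prod}(K)\ge d^{1-4\tau-o(1)}$.*

*Proof.* Let $b=(2H)^{1/\varepsilon}$, and consider the disjoint windows
$$I_k=\{x\in\mathbb R:Mb^{k-1}<|x|\le Mb^k\},\qquad 1\le k\le n.$$
Some $k$ satisfies $\sum_i\mu_i(I_k)\le d/n$. Let $E$ be the set of points with at least $j=\lceil(1-\varepsilon)d\rceil$ coordinates in $I_k$, and take $r=b^k$.

A point of $Q_r\setminus E$ has more than $\varepsilon d$ coordinates of size at most $Mr/b$. So $E$ misses at most a fraction $2^db^{-\varepsilon d}=H^{-d}$ of $Q_r$. Lemma 1 gives
$$e^{-B}b^{-\gamma n}\le\mu(E)\le\frac{(d/n)^j}{j!}\le e^dn^{-(1-\varepsilon)d},$$
which is (5).

Next let $E$ be the set of points with at least $j=\lceil d/2\rceil$ coordinates outside $[-M,M]$, and take $r=(2H)^2$. This set misses at most a fraction $2^dr^{-d/2}=H^{-d}$ of $Q_r$. By Lemma 1 and (4),
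$$e^{-B}(2H)^{-2\gamma}\le\mu(E)\le(eB/j)^j.$$
This gives (6) when $d\ge2eB$. Otherwise (6) is trivial.

For (a), use (5) with $n=\lfloor d/\log(2H)\rfloor=d^{1-\alpha+o(1)}$ and arbitrarily small fixed $\varepsilon$. For (b), either $B>d$, or (6) gives $\log(d/B)\le(4\tau+o(1))\log d$. □

**Remark 3.** Part (a) also holds for mixtures of $n_0=d^{o(1)}$ flows $(f_l)_*\mu^{(l)}$ of this kind. Normalize each component as above, and choose a window whose mass, summed over components and coordinates, is at most $n_0d/n$. By (3), the set $\bigcap_lf_l(E)$ has conditional probability at least $1-n_02^{-d}\ge1/2$. Its mass under the mixture is at most $\max_l\mu^{(l)}(E)$. This proves (5) with $\log(n/n_0)$ in place of $\log n$, for $n\ge n_0$.

### 3.3 A stronger obstruction for StudentT bases

In a StudentT factor, one parameter controls both the far tail and the spread of the bulk. This multiplies the threshold exponent by four.

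**Theorem 4** (ATAF bases)**.** *If $K=d^{\tau d/\gamma}$ with $0<\tau<1$, then $\Delta_{\rm ATAF}(K)\ge d^{1-\tau-o(1)}$.*

*Proof.* Suppose that $B\le d^\beta$ is attained for infinitely many $d$, where $0<\beta<1$. It suffices to show $\tau\ge1-\beta$.

The set $\{\min_i|x_i|\ge MrH^{-d}/d\}$ misses at most a fraction $H^{-d}$ of $Q_r$. For fixed $d$, its mass is $O(r^{-\sum_i\nu_i})$ as $r\to\infty$. Lemma 1 therefore forces
$$\textstyle\sum_i\nu_i\le\gamma.\tag{7}$$

Write the base coordinates as $X_i=a_i+\sigma_iT_i$ with $T_i\sim u_{\nu_i}$. Put $\delta=1/\log d$ and $p=B/(\delta d)$. By (4) and (7), the set $I=\{i:\nu_i\le1,\ p_i\le p\}$ has $d-o(d)$ elements.

For $i\in I$, symmetry and unimodality give $\mathbb P(|X_i-a_i|>M)\le p_i$. Hence $(1+M/\sigma_i)^{-\nu_i}\le2p$ by (2). Define $\ell_i$ by $(1+\ell_i/\sigma_i)^{-\nu_i}=\delta/2$, so that $\mathbb P(|X_i-a_i|>\ell_i)\le\delta$. For large $d$ we have $\xi:=4p/\delta\le d^{\beta-1+o(1)}<1$. Thus $\ell_i<M$, and
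$$\frac{\ell_i}M\le\frac{\sigma_i+\ell_i}{\sigma_i+M}\le\xi^{1/\nu_i}.$$

Fix $\varepsilon\in(0,1/2)$. Let $E$ be the set where $|x_i-a_i|>\ell_i$ for at least $\varepsilon d$ indices in $I$. For large $d$, $\mu(E)\le2^d\delta^{\varepsilon d}<e^{-B}$. By Lemma 1, $E$ misses more than a fraction $H^{-d}$ of $Q_1$.

Every missed point satisfies $|x_i-a_i|\le\ell_i$ on a subset $I'\subset I$ of size at least $(1-2\varepsilon)d$. Cauchy–Schwarz and (7) give $\sum_{i\in I'}1/\nu_i\ge(1-2\varepsilon)^2d^2/\gamma$. Summing over $I'$, we obtain
$$H^{-d}\le2^d\,\xi^{(1-2\varepsilon)^2d^2/\gamma}.$$
Taking logarithms yields $\tau\ge(1-2\varepsilon)^2(1-\beta)$, and $\varepsilon$ is arbitrary. □

## 4 Flows that attain the lower bounds

We first treat $s=\infty$, where the goal is a pointwise lower bound on the model density. We build the flow on blocks of a fixed size $m\ge2$ and take a product over blocks. A loss of $d^{10}$ per block costs at most $(10/m)\,d\log d$ in total, which is negligible for large $m$.

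Put $\nu=\kappa/d$ and $\theta=m\nu$. Constants $c,C>0$ depend only on $m$ and $\kappa$, and may change from line to line. The dimension $d$ is large in terms of all fixed parameters. We use these conventions:

- A homeomorphism is *mild* if it and its inverse are $d^C$-Lipschitz.
- Cubes are closed and axis-parallel. The cube $A[\lambda]$ is the concentric copy of $A$ scaled by $\lambda$.
- A *homothety* is a map $x\mapsto\lambda x+v$ with $\lambda>0$.
- We write $J_F=|\det DF|$, so that $(F_*p)(F(x))=p(x)/J_F(x)$. Bounds on derivatives and densities hold almost everywhere.

### 4.1 Three transport maps

**Lemma 5** (Localized coordinate maps)**.** *Let $h$ be an increasing bi-Lipschitz map of $\mathbb R$, equal to the identity off $[-1,1]$, with $d^{-C}\le h'\le L$. Let $I\subset\{1,\dots,m\}$. There is a homeomorphism $F$ of $\mathbb R^m$, equal to the identity off $[-2,2]^m$, that acts on $[-1,1]^m$ by applying $h$ to the coordinates in $I$. It satisfies*
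$$\operatorname{Lip}(F)\le CL,\qquad\operatorname{Lip}(F^{-1})\le d^C,\qquad J_F(x)\le\prod_{i\in I}\max\{1,h'(x_i)\}.$$

*Proof.* Let $\chi(x)=\min\{1,(2-\|x\|)_+\}$ and $h_t=(1-t)\,\mathrm{id}+th$. Define $F$ by applying $h_{\chi(x)}$ to the coordinates in $I$.

Only coordinates in $[-1,1]$ move, and they stay there, so $\chi\circ F=\chi$. The inverse at $y$ therefore applies $h^{-1}_{\chi(y)}$ to the same coordinates. These two formulas give the Lipschitz bounds.

Near almost every point, $\chi$ is constant or depends on a single unmoved coordinate. Thus $DF$ is triangular after reordering. Its diagonal entries are $1-\chi+\chi h'(x_i)$ for $i\in I$, and 1 otherwise. □

For $0<\eta\le1/2$, let $b_\eta$ be the piecewise affine function through $(0,0)$, $(\frac12,1-\eta)$ and $(1,1)$. On $[-1,1]^m$, define
$$\Sigma_\eta(x)=b_\eta(\|x\|)\,x/\|x\|.$$
This map fixes the boundary and is a homothety on $[-\frac12,\frac12]^m$. Elsewhere its Jacobian $b_\eta'\,(b_\eta/\|x\|)^{m-1}$ lies in $[2\eta,2^m\eta]$. It is $C$-Lipschitz, with $C/\eta$-Lipschitz inverse.

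**Lemma 6** (Inflating cubes)**.** *Let $U\subset\mathbb R^m$ have connected interior and be tiled by cubes $T_1,\dots,T_n$. Let $A_1,\dots,A_n$ be disjoint cubes in its interior, and suppose this configuration depends only on $m$. For $0<\eta\le1/2$, there is a homeomorphism $G$, equal to the identity off $U$, that maps each $A_i$ homothetically onto $T_i[1-\eta]$. It satisfies*
$$\operatorname{Lip}(G)\le C,\qquad\operatorname{Lip}(G^{-1})\le C/\eta,\qquad J_G\le C\eta\ \text{ on }U\setminus\textstyle\bigcup_iA_i.$$

*Proof.* Shrink each $A_i$ about its center. Carry the small cubes, one at a time, to the centers of the $T_i$ along paths that avoid the others. This is possible because $m\ge2$. Then expand them to $T_i[\frac12]$.

Each move is the flow of a smooth vector field supported near the moving cube. The result is a diffeomorphism, independent of $\eta$ and compactly supported in the interior of $U$, that maps each $A_i$ homothetically onto $T_i[\frac12]$. Follow it by a copy of $\Sigma_\eta$ in each tile. □

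The next map spreads a slab of unit thickness over a cube of side $2R$. Comparing volumes shows that this needs a stretch of order $R^{1-j/m}$. We attain that stretch up to a factor $d^C$, without contracting anything by more than $d^C$.

**Lemma 7** (Inflating a slab)**.** *Let $1\le j<m$ and $1\le R\le e^{d^2}$, and write $x=(x',x'')\in\mathbb R^j\times\mathbb R^{m-j}$. There is a homeomorphism $F$, equal to the identity off $[-R,R]^m$, with $\operatorname{Lip}(F)\le d^CR^{1-j/m}$ and $\operatorname{Lip}(F^{-1})\le d^C$. On this cube, $J_F\le CR^{m-j}$, and*
$$J_F(x)\le d^{-3m}\big(R/\|x''\|\big)^{m-j}\qquad\text{whenever }\|x''\|>1.$$

*Proof.* Tile the slab $[-1,1]^j\times[-2^{-m},2^{-m}]^{m-j}$ by $2^{jm}$ cubes $A_i$ of half-side $2^{-m}$. Tile $[-1,1]^m$ by the same number of cubes $T_i$, of half-side $2^{-j}$. Call the cubes $A_i[1-d^{-2}]$ the *children* of $[-1,1]^m$.

Apply $\Sigma_{d^{-2}}^{-1}$ in each $A_i$. Then apply Lemma 6 to the cubes $A_i[\frac12]$, with $\eta=d^{-3m-3}$. The composite $G$ is mild. Off the children it has $J_G\le Cd^2\eta=Cd^{-3m-1}$ within $[-1,1]^m$. On each child it is a homothety of ratio
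$$\lambda=2^{m-j}\frac{1-\eta}{1-d^{-2}}.$$

Let $F_0$ be the identity. Obtain $F_{\ell+1}$ by applying a rescaled copy of $F_\ell$ in each child and then applying $G$. Take $n=\lceil m^{-1}\log_2R\rceil$, and let $F$ be $F_n$ rescaled to $[-R,R]^m$.

Given $x$, let $\ell\le n$ be the last generation with a cube containing $x$. If $\ell=n$, then $DF(x)=\lambda^nI$. Otherwise $DF(x)=\lambda^\ell DG(z)$ for a point $z$ outside the children. Since $n\le d^2+1$,
$$1\le\lambda^\ell\le C2^{(m-j)\ell}\le CR^{1-j/m}.$$
This proves both Lipschitz bounds and the first Jacobian bound.

A cube of generation $\ell$ is centered on $\{x''=0\}$ and has half-side at most $R2^{-m\ell}$. So if $\|x''\|>1$, then $\ell<n$ and $2^{m\ell}\le R/\|x''\|$. Hence $J_F(x)\le Cd^{-3m-1}(R/\|x''\|)^{m-j}$. □

### 4.2 Covering the tails of one block

It is enough to place the right mass on one cube at each of a geometric sequence of scales. Let $S=[2,4]\times[-1,1]^{m-1}$.

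**Definition 4.1.** Let $0<w\le1$ and $\Lambda\ge10m$, with $\Lambda^\theta\le d^2$. Put $R_k=\Lambda^k$. A density $p$ on $\mathbb R^m$ is *$(w,\Lambda)$-seeded* if:

- (S0) $p(y)\ge d^{-C}\langle y\rangle^{-m-\theta}$ everywhere;
- (S1) $p\ge w2^{-m}$ on $[-1,1]^m$;
- (S2) $p\ge wd^{-4}R_k^{-m-\theta}$ on $R_kS$, for every $k\ge1$.

The next lemma replaces the exponent $C$, which grows with $m$, by an absolute constant. Let $\phi_m$ be the standard normal density.

**Lemma 8** (Spreading the seeds)**.** *If $p$ is $(w,\Lambda)$-seeded, there is a homeomorphism $G$ with $\operatorname{Lip}(G^{\pm1})\le d^C\Lambda$ such that*
$$G_*p(y)\ge w\max\{\phi_m(y),\ d^{-10}\langle y\rangle^{-m-\theta}\}.$$

*Proof.* We apply four maps in turn.

*Step 1: the bulk.* Put $t=\sqrt{18\log d}$. Let $h$ be the increasing map from the uniform law on $[-1,1]$ to $N(0,t^{-2})$ conditioned on $[-1,1]$. The latter density lies between $d^{-9}$ and $t$. So Lemma 5, applied to all coordinates, gives a mild map. It preserves (S0) and (S2), and makes the density at least $wt^m\phi_m(ty)$ on $[-1,1]^m$.

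*Step 2: all directions.* Tile $U=[-4m,4m]^m\setminus(-1,1)^m$ by unit cubes, and fix equally many disjoint cubes inside $S$. Apply the map of Lemma 6, rescaled, in each of the disjoint sets $R_kU$.

On the images of the chosen cubes, (S2) gives density at least $cwd^{-4}R_k^{-m-\theta}$. On the rest of $R_kU$, (S0) gives the same bound once $\eta$ is a sufficiently negative power of $d$. This map is mild and preserves (S0). Note that $R_kU$ contains the shell $mR_k\le|y|\le emR_k$.

*Step 3: all radii.* Put $a_k=\log(mR_k)$, $b_k=a_k+1$ and $b_0=0$. Let $\psi$ be the continuous function that is the identity on $(-\infty,0]$, fixes every $b_k$, has slope $\eta'<1$ on $[b_{k-1},a_k]$, and is affine on $[a_k,b_k]$. Both $\psi'$ and $|\psi(u)-u|$ are at most $\log(em\Lambda)\le Cd\log d$.

Apply the radial map that sends $u=\log|y|$ to $\psi(u)$. Its singular values are $e^{\psi(u)-u}$ and $\psi'(u)e^{\psi(u)-u}$. If $\eta'$ is a fixed power of $d$, it and its inverse are $d^C\Lambda$-Lipschitz.

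In the coordinates $(u,y/|y|)$, the density is $|y|^m$ times the Lebesgue density, and our map divides it by $\psi'$. Before the map, this density is at least $cwd^{-4}R_k^{-\theta}$ on $[a_k,b_k]$, and at least $d^{-C}R_k^{-\theta}$ on $[b_{k-1},a_k]$. Take $\eta'$ to be a sufficiently negative power of $d$. After the map, it is at least $wd^{-6}R_k^{-\theta}$ throughout $[b_{k-1},b_k]$.

On this range $|y|\ge R_k/\Lambda$, and $\Lambda^\theta\le d^2$. So the Lebesgue density is now at least
$$wd^{-8}|y|^{-m-\theta}\qquad\text{for all }|y|>1.$$
Steps 2 and 3 leave the unit ball fixed.

*Step 4: dilation.* For $|y|\ge1$, we have $|y|^{m+\theta}t^m\phi_m(ty)\le t^md^{-9}\le d^{-8}$. For $|y|\le1$, we have $t^m\phi_m(ty)\ge d^{-9}$. The density is therefore everywhere at least
$$w\max\{t^m\phi_m(ty),\ d^{-9}\langle y\rangle^{-m-\theta}\}.$$
Dilating by $t$ finishes the proof, since $t^m\le d$. □

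We now seed two bases. In both, the marginal density $p_1$ satisfies
$$p_1(x)\ge d^{-3}\max\{1,|x|\}^{-1-\nu},\tag{8}$$
so $p_1^{\otimes m}$ satisfies (S0).

**Lemma 9** (A TAF base)**.** *Let $\rho\ge1$ with $\rho^\nu\le d^{3/2}$. Put $p_1(x)=\rho u_\nu(\rho x)$ and $w_1=\int_{-1}^1p_1$. There is a homeomorphism $F$ with $\operatorname{Lip}(F)\le d^C\rho$ and $\operatorname{Lip}(F^{-1})\le d^C$ such that $F_*p_1^{\otimes m}$ is $(w_1^m,10m)$-seeded.*

*Proof.* By (2), $\frac\nu4\rho^{-\nu}(1+|x|)^{-1-\nu}\le p_1(x)\le\rho$, which gives (8). The formula for $u_\nu$ also gives
$$p_1(x)\ge R^{-1-\nu}p_1(x/R)\qquad(R\ge1).\tag{9}$$
Let $h$ be the identity off $[-1,1]$, with $h'=2p_1/w_1$ on $[-1,1]$. Then $d^{-3}\le h'\le d^3\rho$, and $\max\{1,h'\}\le d^Cp_1$ on $[-2,2]$.

At the origin, apply Lemma 5 to all coordinates. The density becomes $(w_1/2)^m$ on $[-1,1]^m$, and is at least $d^{-C}$ on $[-2,2]^m$.

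For each $k\ge1$, apply Lemma 5 with $I=\{2,\dots,m\}$, rescaled and translated so that $[-1,1]^m$ becomes $R_kS$. The supports $(R_kS)[2]$ are disjoint from each other and from $[-2,2]^m$. By (8) and (9), the new density on $R_kS$ is
$$p_1(x_1)\prod_{i\ge2}\frac{w_1\,p_1(x_i)}{2p_1(x_i/R_k)}\ge cd^{-3}w_1^mR_k^{-m-\theta}.$$
This gives (S2). On the rest of $(R_kS)[2]$, the Jacobian bound and (9) give density at least $d^{-C}R_k^{-m-\theta}$, so (S0) persists. □

The second base is designed so that scale $R_k$, for $k<m$, can be covered using only $k$ large coordinates. Inflating the resulting slab costs $R_k^{1-k/m}$. The exponent $1/4$ is the maximum of $x(1-x)$ at $x=k/m$.

**Lemma 10** (An optimal product base)**.** *Fix $0<a\le3/2$. Put $N=d^a$, $\Lambda=N^{1/\theta}$ and $R_k=\Lambda^k$, and let*
$$p_1(x)=\frac{w_1}2\mathbf 1_{|x|\le1}+\frac{\nu\,\mathbf 1_{|x|>1}}{2N|x|^{1+\nu}}+\sum_{k\ge1}N^{-\max\{1,k/m\}}\frac{\mathbf 1_{|x|\le4R_k}}{8R_k},$$
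*where $w_1$ makes the total mass one. Then $w_1\ge1-C/N$. There is a homeomorphism $F$ with $\operatorname{Lip}(F)\le d^CN^{1/(4\nu)}$ and $\operatorname{Lip}(F^{-1})\le d^C$ such that $F_*p_1^{\otimes m}$ is $(w_1^m,\Lambda)$-seeded.*

*Proof.* Once $N^{1/m}\ge2$, the terms after the first have total mass at most $(m+2)/N$. Conditions (8) and (S1) are immediate. Write $p=p_1^{\otimes m}$, and note that $R_k^\theta=N^k$.

For $k\ge m$, we already have $p\ge cN^{-k}R_k^{-m}=cR_k^{-m-\theta}$ on $R_kS$.

For $k<m$, apply Lemma 7 with $j=k$ and $R=R_k$, translated along the first axis to $R_kS$. Let $x\in R_kS$. If $\|x''\|\le1$, then $p(x)\ge c(NR_k)^{-k}$ and $J_F(x)\le CR_k^{m-k}$. If $\|x''\|>1$, then (8) and Lemma 7 give
$$p(x)\ge cd^{-3m}R_k^{-k-\theta}\|x''\|^{-(m-k)},\qquad J_F(x)\le d^{-3m}\big(R_k/\|x''\|\big)^{m-k}.$$
In both cases $p/J_F\ge cR_k^{-m-\theta}$. This proves (S2) and preserves (S0). Finally,
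$$R_k^{1-k/m}=N^{\frac km(1-\frac km)/\nu}\le N^{1/(4\nu)}.\qquad\square$$

### 4.3 From blocks to the target

**Theorem 11** (Matching upper bounds)**.**

*(a) If $K\ge1$ and $\log(2K)=d^{\alpha+o(1)}$ with $0\le\alpha<1$, then $\Delta_{\rm TAF}(K)\le(1-\alpha+o(1))\,d\log d$. For $\alpha=0$, the identity map suffices.*

*(b) If $K=d^{\tau d/\gamma}$, then $\Delta_{\rm TAF}(K)\le d^{1-\tau+o(1)}$ for $0<\tau\le1$, and $\Delta_{\rm TAF}(K)=O(1)$ for $\tau>1$.*

*(c) If $K=d^{\tau d/\gamma}$, then $\Delta_{\rm prod}(K)\le d^{1-4\tau+o(1)}$ for $0<\tau\le1/4$, and $\Delta_{\rm prod}(K)=O(1)$ for $\tau>1/4$.*

*Proof.* Assume first that $s=\infty$, so $\gamma=\kappa$. Constants in $O_\kappa(\cdot)$ depend on $\kappa$ but not on $m$.

*Taking the product.* Split the $d$ coordinates into at most $d/m$ blocks, of sizes $m_b\in\{m,m+1\}$. Use Lemma 9 in every block, or Lemma 10 in every block, and follow it by Lemma 8. Let $W$ be the product of the block weights $w$. The weighted AM–GM inequality gives
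$$\prod_b\langle y_b\rangle^{-m_b(1+\nu)}\ge\Big(1+\frac{m+1}d|y|^2\Big)^{-(d+\kappa)/2}.$$

Dilate by $d^{-1/2}$, and call the resulting map $f_0$ and density $q_0$. Let $g$ be the density of $N(0,I_d/d)$, and put $\zeta=d^{-11d/m}$. Using (1), and absorbing factors $e^{Cd}$ into $d^{d/m}$, we obtain
$$q_0\ge W\max\{g,\ \zeta\pi_\kappa\}.\tag{10}$$
With Lemma 9, the base is a TAF base and $\operatorname{cond}(f_0)\le d^C\rho$. With Lemma 10, $\operatorname{cond}(f_0)\le N^{1/(4\nu)}d^{O_\kappa(d/m)}$.

*Part (a).* For $\alpha>0$, take $\rho=\sqrt K$, so that $\operatorname{cond}(f_0)\le K$. By (2),
$$w_1\ge\tfrac12\big(1-(1+\rho)^{-\nu}\big)=d^{\alpha-1+o(1)}.$$
Since $W=w_1^d$, (10) gives $D_\infty(\pi_\kappa\|q_0)\le(1-\alpha+11/m+o(1))\,d\log d$. The integer $m$ is arbitrary.

For $\alpha=0$, take the base $u_\nu^{\otimes d}$ dilated by $d^{-1/2}$. By (2) and AM–GM, its density is at least $d^{d/2}(\nu/4)^d\langle y\rangle^{-d-\kappa}$. By (1), the divergence is at most $d\log d+O(d)$.

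*A radial correction.* Put $\tilde q=(1-\zeta)g+\zeta\pi_\kappa$. Then (10) gives $q_0\ge W\tilde q/2$. For $d\ge\kappa$ we have $\langle y\rangle^{d+\kappa}\le2^de^{d|y|^2/2}$, so
$$\zeta\pi_\kappa\le\tilde q\le e^{O_\kappa(d)}\pi_\kappa.$$

Write $\approx$ for equality up to a factor $d^{O_\kappa(d/m)}$, uniformly in $r>0$. Let $\Phi$ be the distribution function of $|y|$ under either $\tilde q$ or $\pi_\kappa$. In both cases,
$$\Phi'(r)\approx\min\{r^{d-1},r^{-1-\kappa}\}.$$
Integrating gives $\Phi\approx\min\{r^d,1\}$ and $1-\Phi\approx\min\{1,r^{-\kappa}\}$. Therefore
$$\Phi'\approx\Phi^{1-1/d}(1-\Phi)^{1+1/\kappa}.$$

The increasing map $T$ between the two radial laws matches their distribution functions. Hence $T'\approx1$, and so $T(r)/r\approx1$. The map $y\mapsto T(|y|)\,y/|y|$ thus sends $\tilde q$ to $\pi_\kappa$ with condition number $d^{O_\kappa(d/m)}$. Composing it with $f_0$ gives a map $f$ with
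$$D_\infty(\pi_\kappa\|f_*\mu)\le\log(2/W).$$

*Parts (b) and (c).* Fix $0<a\le3/2$ and put $N=d^a$. In Lemma 9 take $\rho=N^{1/\nu}$, so that $w_1\ge1-2/N$ by (2). Both constructions now give
$$D_\infty(\pi_\kappa\|f_*\mu)\le\log2+Cd^{1-a}.$$
Their condition numbers are at most
$$d^{(a+O_\kappa(1/m))d/\kappa}\qquad\text{and}\qquad d^{(a/4+O_\kappa(1/m))d/\kappa},$$
respectively. For large $m$, these are at most $K$ whenever $a<\tau$, respectively $a<4\tau$. Up to the threshold, let $a$ approach that limit. Above the threshold, take $a=1$.

*Finite $s$.* Fix $0<\kappa'<\gamma$. Since $q\ge e^{-D_\infty(\pi_{\kappa'}\|q)}\pi_{\kappa'}$,
$$D_s(\pi_\kappa\|q)\le D_s(\pi_\kappa\|\pi_{\kappa'})+D_\infty(\pi_{\kappa'}\|q).$$
Rényi divergence does not increase under a common Markov kernel [11], so the first term is at most $D_s(\chi^2_\kappa\|\chi^2_{\kappa'})$. This quantity is independent of $d$. It is finite because $s\kappa-(s-1)\kappa'>0$. Apply the constructions above to $\pi_{\kappa'}$, with $\kappa'$ as close to $\gamma$ as needed. □

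## 5 Examples

### 5.1 Importance sampling and depth

Take $s=2$, so $\gamma=2\kappa$. For every product base and polynomially conditioned flow, the importance weight against $\pi_\kappa$ has second moment at least $d^{(1-o(1))d}$.

Condition numbers are submultiplicative. Suppose each layer has condition number at most a constant $K_0>1$. Keeping the variance of the weights bounded as $d\to\infty$ then requires at least
$$(1-o(1))\frac{d\log d}{8\kappa\log K_0}$$
layers for any product base. For an ATAF base, this lower bound is four times larger.

### 5.2 Bayesian linear regression

Consider the conjugate regression model used in [8], with $d$ coefficients, $n$ observations and prior $\sigma^2\sim\text{Inv-Gamma}(a_0,b_0)$. The marginal posterior of the coefficients is an affine image of $\pi_\kappa$, with $\kappa=2a_0+n$.

Suppose $n$ and $a_0$ are fixed, and the posterior scale matrix has condition number $d^{O(1)}$. Undoing the affine map changes $K$ by a polynomial factor. So the asymptotic lower bounds of Theorems 2 and 4 hold for this posterior unchanged.

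## 6 Related Work

**Fat tails in normalizing flows.** The closest works are [5] and [8], which introduce the families studied here and examine which tail classes Lipschitz maps preserve. Laszkiewicz et al. [7] study marginal tails. Han et al. [3] show that mixing coordinates lets the heaviest tail dominate. These results concern tail behavior in fixed dimension, and do not determine the conditioning needed for a given accuracy. Hickling and Prangle [4] use a non-Lipschitz tail layer, which lies outside Assumption 1. Dhaka et al. [1] document the deterioration of importance weights in high-dimensional variational inference.

**Lower bounds for flows.** Verine et al. [12] derive total variation lower bounds for bi-Lipschitz flows by comparing volume with mass, mainly for Gaussian bases. Lemma 1 is an argument of the same kind. Koehler et al. [6] study depth and conditioning with Gaussian latent variables. Tam et al. [10] prove gradient lower bounds for fat-tailed targets under log-concave sources. Our bounds allow arbitrary independent factors, including fat-tailed factors chosen for the target, and come with matching constructions.

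**Techniques.** That each additional large coordinate of a product distribution costs an additional small factor is the principle behind hidden regular variation [9]. The recursion in Lemma 7 follows the nested-cube maps between Cantor sets used by Gehring and Väisälä [2]. We add a compression of the gaps, which is what yields a pointwise density bound. The radial correction uses the standard formula for the slope of a monotone transport as a ratio of densities at matched quantiles, as in [5].

## 7 Discussion

For the multivariate StudentT, independence of the base coordinates is itself the obstruction. Better marginals reduce the threshold exponent from $1$ to $1/4$, and no choice reduces it further. A dependent base avoids the problem, and so can a map that is not bi-Lipschitz, such as $(\sigma,z)\mapsto(\sigma,\sigma z)$.

The results have three limitations. They keep $\kappa$ fixed as $d$ grows. They concern Rényi orders $s>1$, which are sensitive to rare events, and give no lower bound on the ELBO gap or total variation. Finally, the upper bounds construct bi-Lipschitz maps, and we do not claim that a particular architecture represents them or that training finds them.
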